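# Tracking with prescribed performance and finite preview for non-minimum phase systems with Lagrangian internal dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study funnel control for nonlinear systems whose internal dynamics come from a known mechanical Lagrangian, such as underactuated mechanisms with collocated outputs. The passive coordinates are angles or satisfy a convexity condition. The internal dynamics need not be stable or hyperbolic. The reference and its derivatives obey a fixed but possibly large bound, and the controller sees them only $T$ time units ahead. We show that a weighted action minimization generates, online, a bounded solution of the internal dynamics up to jumps of size $O(1/T)$. If the linearized internal dynamics are controllable, this yields tracking in funnels of radius $O(1/T)$, with state and input bounds that are independent of the funnel. The initial state must be close to a computed one, and disturbances of the internal dynamics must be small relative to the radius. For analytic systems, strong accessibility can replace controllability: every positive radius is then attained with some finite preview. An example shows that no controller can improve the order $1/T$ for this class.

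## 1. Introduction

Funnel control [16, 5] keeps the tracking error of an uncertain system within prescribed bounds. Most of the theory, surveyed in [3], requires bounded-input, bounded-output stable internal dynamics. Berger [1] removed this requirement for a class of linear systems. His controller inserts the reference into the unstable internal dynamics, selects a bounded solution, and tracks a new reference derived from it. On the hyperbolic part this solution is computed from the entire future of the reference. On the non-hyperbolic part its existence is assumed, which is a weakened form of the *trackability assumption* of Gopalswamy and Hedrick [14]. The design was carried over to nonlinear manipulators in [4, 2] by linearizing the internal dynamics.

A nonlinear theory for large motions has to answer two questions. Does a bounded solution of the driven internal dynamics exist? And can one be followed when the reference is revealed only gradually?

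Stable inversion [12] answers the first question near a hyperbolic equilibrium, and [18] gives a global version under contraction-type conditions. Near a non-hyperbolic equilibrium, [11] trades accuracy for a modification of the internal dynamics. For inverted pendulums, bounded solutions are constructed in [15, 8] and in the literature on Whitney's problem, whose history is told in [20]. Closest to our setting is the work of Bolotin and Kozlov [7], who use the calculus of variations to obtain trajectories that remain in a domain. In these results the reference is given in advance.

The second question was treated by Zou and Devasia [22, 23]. Their preview-based inversion relies on hyperbolicity, which makes the influence of the remote future decay exponentially. For large references this mechanism can fail. There may be many bounded solutions, and an event in the remote future may decide which of them survive.

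In the present paper we replace hyperbolicity by the variational structure of mechanics. Our standing assumption is that the passive coordinates are angles or satisfy a convexity condition. We prove the following.

- With preview $T$, a bounded solution of the internal dynamics can be generated online up to jumps of size $O(1/T)$ (Theorem 3.2). This holds for any number of degrees of freedom and needs no further assumption.
- If the linearized internal dynamics are controllable, funnels of radius $O(1/T)$ are achieved, from initial states near the generated one and under small internal disturbances (Theorem 4.2). The actuated dynamics may be unknown. The input bound does not grow as the funnel narrows.
- For analytic, strongly accessible systems the same holds without the rate: each positive radius is attained with some finite preview (Theorem 4.3). This covers pendulum chains of any length with a pivot moving in the plane.
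- For one system in the class, every controller with preview $T$ needs a radius of order at least $1/T$ (Theorem 5.1). The exponential law of the hyperbolic theory therefore does not extend to this class.

The a priori bounds, corner rounding and semiconcavity that we use are standard in Aubry–Mather theory [17, 6]. A qualitative relative of Theorem 3.2 is the chain transitivity of the Mañé set of an autonomous Lagrangian [9]. The new ingredient is the functional (8), whose inverse-square weights move the plan from one horizon to the next with jumps of optimal order. We know of no earlier finite-preview result of this generality.

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal W^{r,\infty}$ for the usual Sobolev space. For a signal $y$, the bold letter denotes $\mathbf y=(y,\dot y,\dots,y^{(r-1)})$. The passive coordinates lie in $\Theta=(\mathbb R/2\pi\mathbb Z)^{n_1}\times\mathbb R^{n-n_1}$. The difference of two nearby points of $\Theta$ is the shortest vector joining them.

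### 1.1. System class

We consider systems of relative degree $r\ge1$ in Byrnes–Isidori form,

$$
\begin{aligned}
y^{(r)}&=f(t,\mathbf y,\eta)+\Gamma(t,\mathbf y,\eta)\,u,\\
\dot\eta&=q(\mathbf y,\eta)+d(t,\mathbf y,\eta),
\end{aligned}\tag{1}
$$

with $u,y\in\mathbb R^m$ and $\eta=(\theta,p)\in\Theta\times\mathbb R^n$. The functions $f,\Gamma,d$ are unknown and measurable in $t$. On each compact set of states, and uniformly in $t\geq 0$, they are bounded and Lipschitz in the state, and $\Gamma+\Gamma^\top$ is positive definite.

The vector field $q$ is known. It comes from a Lagrangian

$$
L(\mathbf y,\theta,v)=\tfrac12v^\top M(\mathbf y,\theta)v+b(\mathbf y,\theta)^\top v-V(\mathbf y,\theta)\tag{2}
$$

with smooth coefficients and $M=M^\top>0$. That is, $\dot\eta=q(\mathbf y,\eta)$ reads

$$
\dot\theta=M^{-1}(p-b),\qquad \dot p=\nabla_\theta L(\mathbf y,\theta,\dot\theta).\tag{3}
$$

The main example is a mechanical system with coordinates $(y,\theta)$ in which the forces $u$ act on $y$. Then $r=2$, $L$ is the Lagrangian of the whole system, and $\Gamma$ is a diagonal block of the inverse mass matrix. Friction in the passive joints is part of $d$.

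### 1.2. Control objective

For $\rho>0$ the references belong to

$$
\mathcal Y_\rho=\{y\in\mathcal W^{r,\infty}(\mathbb R_{\ge0}\to\mathbb R^m)\mid \|y^{(i)}\|_\infty\le\rho,\ i=0,\dots,r\}.
$$

A controller has *preview $T$* if at time $t$ it uses only the measured values of $(\mathbf y,\eta)$ on $[0,t]$ and the reference $y_{\rm ref}$ on $[0,t+T]$. Funnels are described by their radius, taken for some $\beta\ge0$ from

$$
\Psi_\beta=\{\psi:\mathbb R_{\ge0}\to(0,1]\mid \psi\text{ is Lipschitz and }|\dot\psi|\le\beta\psi\text{ a.e.}\}.
$$

With $e=y-y_{\rm ref}$, we require that all signals are bounded and that

$$
\|\mathbf e(t)\|<\psi(t)\qquad\text{for all }t\ge0 .
$$

Thus the first $r-1$ derivatives of the error are constrained too. For every funnel function $\varphi\in\Phi_1$ of [1], the radius $\min\{1,1/\varphi\}$ lies in some $\Psi_\beta$ and has a positive infimum.

### 1.3. Organization of the present paper

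Section 2 contains the assumptions and the basic properties of action minimizers. In Section 3 we construct the reference for the internal state. Section 4 presents the controller and proves its feasibility. The lower bound is derived in Section 5. Section 6 gives examples and Section 7 concludes.

## 2. Trackability assumptions

Fix $\rho>0$. We do not assume that (3) has bounded solutions. They will be obtained from the following condition, a convexity assumption in the spirit of [7].

**(A1)** There is a smooth $h:\Theta\to\mathbb R$, with sublevel sets $D_j=\{h\le j\}$, such that $D_2$ is compact, $D:=D_0$ is nonempty and connected, and $h'\neq0$ on $\{h=0\}$. Moreover, for every $y\in\mathcal Y_\rho$ and every solution of (3) on an open interval, $t\mapsto h(\theta(t))$ has no local maximum with value in $(0,2)$.

**Remark 2.1.** If all passive coordinates are angles, then (A1) holds with $h\equiv-1$ for every $L$ and every $\rho$. In general it expresses that a motion just outside $D$ cannot turn back, like an inverted pendulum that has tilted too far. Some such condition is needed: for $\ddot\theta=-\theta+y$, every output sufficiently close to $\sin t$ makes $\theta$ unbounded.

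Assume (A1). After adding a constant to $L$, there is $\mu>0$ such that

$$
\mu\|v\|^2\le L(\mathbf y(t),\theta,v)\le\mu^{-1}(1+\|v\|^2)\tag{4}
$$

for all $y\in\mathcal Y_\rho$, $t\geq 0$, $\theta\in D_2$ and $v\in\mathbb R^n$. Given $y\in\mathcal Y_\rho$, the action of an $H^1$ curve $\gamma$ is $\mathcal A(\gamma)=\int L(\mathbf y,\gamma,\dot\gamma)\,dt$. A *minimizer* from $x\in D$ to $x'\in D$ on $[s,t]$ is a curve of least action among all curves $[s,t]\to D_1$ with these endpoints.

The next lemma is classical in substance, cf. [17, 7]. We prove it in the form that we need.

**Lemma 2.2.** *Assume (A1). There is $R>0$ with the following property. For all $y\in\mathcal Y_\rho$, $x,x'\in D$ and $t\ge s+1\geq 1$, a minimizer exists. Every minimizer $\gamma$, together with its momentum $p=M\dot\gamma+b$, solves (3) and takes values in*

$$
\mathcal K:=D\times\{\|p\|\le R\}.
$$

*Proof.* Cover $D$ by finitely many open balls that are centered in $D$ and contained in $D_1$. Their union is connected. Hence any two points of $D$ are joined in $D_1$ by a polygon of uniformly bounded length. By (4) and the convexity of $L$ in $v$, the direct method gives a minimizer $\gamma$.

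Let $I\subseteq[s,t]$ be a short compact interval. Let $\tilde\gamma$ have least action among the curves $I\to D_2$ with the same endpoints as $\gamma|_I$. By (4), its length is at most $(|I|\mathcal A(\gamma)/\mu)^{1/2}$. For small $|I|$ it therefore lies in the open set $\{h<2\}$, and so it satisfies the Euler–Lagrange equations (3). By (A1), $h\circ\tilde\gamma\le1$. Consequently $\gamma|_I$ has the same action as $\tilde\gamma$, so it also minimizes among curves in $D_2$ and satisfies (3). Hence $\gamma$ solves (3) on $[s,t]$, and a second use of (A1) gives $h\circ\gamma\le0$.

Each subarc of $\gamma$ of duration one is now a minimizer between points of $D$. Its action is uniformly bounded, by comparison with a polygon. Since $\|p\|+\|\dot p\|\le C(1+\|\dot\gamma\|^2)$, estimate (4) bounds $p$ in $\mathcal W^{1,1}$ on each such subarc, and hence uniformly. ∎

To stabilize unstable motions by small changes of the output we need controllability. Let $\tau\ge1$. A *piece* is a pair $(y,\eta)$ on $[0,\tau]$, where $y$ is the restriction of an element of $\mathcal Y_\rho$ and $\eta:[0,\tau]\to\mathcal K$ solves (3). By the Arzelà–Ascoli theorem, the pieces form a compact set with respect to uniform convergence of $(\mathbf y,\eta)$. Along a piece, consider the linearization

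$$
\dot\xi=Q(t)\xi+P(t)\mathbf z,\qquad Q=\partial_\eta q,\quad P=\partial_{\mathbf y}q,\tag{5}
$$

and write its end point as $\xi(\tau)=\Phi\,\xi(0)+\Lambda z$. The piece is *regular* if $\Lambda$ maps $\mathcal C_c^\infty((0,\tau)\to\mathbb R^m)$ onto $\mathbb R^{2n}$. We will use either one of the following assumptions.

**(A2)** For some $\tau\ge1$ all pieces are regular.

**(A3)** The functions $M,b,V$ are real analytic. The system $y^{(r)}=\omega$, $\dot\eta=q(\mathbf y,\eta)$ with input $\omega$ is strongly accessible: from each state, the set of states reachable at some fixed time has nonempty interior.

For $\dot\eta=Q\eta+Py$ with constant matrices, regularity is controllability of $(Q,P)$. So (A2) is the counterpart of the rank condition in [1]. For analytic systems, strong accessibility is equivalent to a Lie algebra rank condition [21].

## 3. Generation of the internal reference

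In this section we assume only (A1). Fix $\tau\ge1$, put $t_k=k\tau$, and let $y_{\rm ref}\in\mathcal Y_\rho$. For $x,x'\in D$, let $a_k(x,x')$ be the action of a minimizer from $x$ to $x'$ on $[t_k,t_{k+1}]$. All constants below depend only on $L,h,\rho,\tau$. By (4) and comparison with a polygon, there is $K$ with $0\le a_k\le K$.

Choose $\delta\in(0,1)$ such that the closed $\delta$-neighborhood of $D$ lies in $D_1$. Let $\gamma$ be a minimizer for $a_k(x,x')$ with momentum $p$. Add to $\gamma$ the affine function of time with end values $w,w'$, where $\|w\|,\|w'\|\le\delta$. The new curve lies in $D_1$. By Taylor's formula and Lemma 2.2, its action is at most

$$
a_k(x,x')+p(t_{k+1})^\top w'-p(t_k)^\top w+C_0(\|w\|^2+\|w'\|^2).\tag{6}
$$

In particular, $a_k$ is continuous on $D\times D$.

**Lemma 3.1.** *There is $\kappa>0$ such that the following holds for all $k\geq 1$ and $x,x',x'',\bar x\in D$. Take any minimizers for $a_{k-1}(x,x')$, $a_k(x',x'')$ and $a_k(x',\bar x)$, and let $p^-,p^+,\bar p$ be their respective momenta at time $t_k$.*

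*(i) There is $\tilde x\in D$ with*

$$
a_{k-1}(x,\tilde x)+a_k(\tilde x,x'')\le a_{k-1}(x,x')+a_k(x',x'')-\kappa\|p^+-p^-\|^2 .
$$

*(ii) If $\alpha\in[0,1]$ and $x'$ minimizes*

$$
a_{k-1}(x,\cdot)+\alpha\,a_k(\cdot,x'')+(1-\alpha)\,a_k(\cdot,\bar x)
$$

*over $D$, then $p^-=\alpha p^++(1-\alpha)\bar p$.*

*Proof.* (i) Let $C'=\max\{4C_0,2R/\delta\}$. Move the common endpoint of the first two curves by $(p^+-p^-)/C'$. By (6), their total action decreases by at least $\|p^+-p^-\|^2/(2C')$. A minimizer from $x$ to $x''$ on $[t_{k-1},t_{k+1}]$ does at least as well. By Lemma 2.2, its position $\tilde x$ at time $t_k$ lies in $D$. Take $\kappa=1/(2C')$.

(ii) Put $g=p^--\alpha p^+-(1-\alpha)\bar p$. By (6), we have $g^\top w\ge-2C_0\|w\|^2$ for all small $w$ with $x'+w\in D$. If $h(x')<0$, this gives $g=0$.

If $h(x')=0$, it gives $g^\top w\ge0$ whenever $h'(x')w<0$. Since $h'(x')\ne0$, the same holds whenever $h'(x')w\le0$. The three curves stay in $D$, so their velocities at $t_k$ satisfy

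$$
h'(x')v^-\ge0,\qquad h'(x')v^+\le0,\qquad h'(x')\bar v\le0 .
$$

We may therefore take $w=-v^-+\alpha v^++(1-\alpha)\bar v$. The term $b$ cancels in $g$, so $w=-M^{-1}g$. Hence $g^\top M^{-1}g\le0$, and $g=0$. ∎

We now define the generator. Let $T\ge8\tau$ and $N=\lfloor T/(2\tau)\rfloor-1$, so that

$$
N\ge T/(4\tau),\qquad 2(N+1)\tau\le T.
$$

Divide the time axis into *windows* of $N+1$ steps. We describe the construction in one window and number its steps $k=0,\dots,N$. Set $S_{N+1}=0$ and

$$
\begin{aligned}
S_k(x)&=\min_{x'\in D}\{a_k(x,x')+S_{k+1}(x')\},\\
\ell_k(x,x')&=a_k(x,x')+S_{k+1}(x')-S_k(x)\ \ge0 .
\end{aligned}\tag{7}
$$

Thus $S_k$ is the least action up to the end of the window, and $\ell_k$ is the loss caused by the step from $x$ to $x'$. Let $G$ be the function $S_0$ of the *following* window. All these functions are continuous.

Given the starting point $x_0\in D$, choose $x_1\in D$ with $\ell_0(x_0,x_1)=0$. Then choose $x_2,\dots,x_{N+1}\in D$ to minimize

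$$
\boxed{\ \sum_{k=1}^N\frac{N^2}{k^2}\,\ell_k(x_k,x_{k+1})+G(x_{N+1}).\ }\tag{8}
$$

Join consecutive points by minimizers. The point $x_{N+1}$ starts the next window, and the first window starts at a given $\theta^0\in D$. Ties are broken by any fixed rule. We denote the resulting curve, together with its momentum, by $\eta_{\rm ref}$, and take it right-continuous.

The first step of each window ignores the newly visible part of the reference. The decreasing weights then admit its influence gradually.

**Theorem 3.2.** *Assume (A1) and let $\tau\ge1$. There is $C_*$ such that, for all $T\ge8\tau$, $\theta^0\in D$ and $y_{\rm ref}\in\mathcal Y_\rho$:*

1. *$\eta_{\rm ref}$ on $[0,t_{k+1})$ is determined by $\theta^0$ and by $y_{\rm ref}$ on $[0,t_k+T]$;*
2. *$\eta_{\rm ref}$ takes values in $\mathcal K$ and solves $\dot\eta=q(\mathbf y_{\rm ref},\eta)$ on each $[t_k,t_{k+1})$;*
3. *$\|\eta_{\rm ref}(t_k)-\eta_{\rm ref}(t_k^-)\|\le C_*/T$ for all $k\ge1$.*

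*Proof.* The first statement follows from $2(N+1)\tau\le T$, and the second from Lemma 2.2. For the third, only the momentum can jump. We work in one window and let $p_k^-,p_k^+$ be the momenta of arrival at and departure from $x_k$.

*Step 1: two estimates.* The one-step actions lie in $[0,K]$, so (7) gives $\max G-\min G\le K$. There is a continuation of $x_1$ along which all $\ell_k$ vanish. Comparison with it shows that the sum in (8), without the term $G$, is at most $K$ at the chosen points. Hence

$$
\ell_k(x_k,x_{k+1})\le Kk^2/N^2,\qquad k=0,\dots,N.\tag{9}
$$

Next let $1\le k\le N$. Add $S_{k+1}(x'')-S_{k-1}(x)$ to both sides of the inequality in Lemma 3.1(i). The left side becomes $\ell_{k-1}(x,\tilde x)+\ell_k(\tilde x,x'')\ge0$. Therefore, in the notation of that lemma,

$$
\kappa\|p^+-p^-\|^2\le\ell_{k-1}(x,x')+\ell_k(x',x'').\tag{10}
$$

*Step 2: the point $x_1$.* By (9) and (10), $\|p_1^+-p_1^-\|\le\sqrt{K/\kappa}\,/N$.

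*Step 3: the points $x_k$ with $2\le k\le N$.* Let $\alpha=(k-1)^2/k^2$. Collecting the terms of (8) that contain $x_k$, we see that $x_k$ minimizes

$$
a_{k-1}(x_{k-1},\cdot)+\alpha\,a_k(\cdot,x_{k+1})+(1-\alpha)S_k(\cdot)
$$

over $D$. Choose $\bar x\in D$ with $\ell_k(x_k,\bar x)=0$, and let $\bar p$ be the initial momentum of a minimizer for $a_k(x_k,\bar x)$. We have $S_k\le a_k(\cdot,\bar x)+S_{k+1}(\bar x)$, with equality at $x_k$. Since $1-\alpha>0$, the point $x_k$ still minimizes when $S_k$ is replaced by this upper bound. Lemma 3.1(ii) yields

$$
p_k^+-p_k^-=\frac{1-\alpha}{\alpha}(p_k^--\bar p)=\frac{2k-1}{(k-1)^2}(p_k^--\bar p).
$$

Apply (10) to the points $x_{k-1},x_k,\bar x$ and use (9). This gives $\|p_k^--\bar p\|\le\sqrt{K/\kappa}\,(k-1)/N$. Thus

$$
\|p_k^+-p_k^-\|\le\frac{2k-1}{k-1}\,\frac{\sqrt{K/\kappa}}{N}\le\frac{3\sqrt{K/\kappa}}{N}.
$$

*Step 4: the point $x_{N+1}$.* This point minimizes $a_N(x_N,\cdot)+G$. Let $x_{N+2}$ be its successor in the next window. The first step of that window has zero loss. So, up to an additive constant, $a_{N+1}(\cdot,x_{N+2})$ is an upper bound for $G$ with equality at $x_{N+1}$. Lemma 3.1(ii) with $\alpha=1$ shows that the momentum does not jump.

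Since $N\ge T/(4\tau)$, we may take $C_*=12\tau\sqrt{K/\kappa}$. ∎

## 4. Controller design and feasibility

As in [1], a funnel controller is applied to a redefined reference. Here the output is kept, and the reference is corrected once per step in order to cancel the deviation of the internal state.

Let $\mathcal P$ be a compact set of regular pieces. Surjectivity of $\Lambda$ on a fixed finite-dimensional space is an open condition on the piece. By compactness, there is a finite-dimensional space $Z\subset\mathcal C_c^\infty((0,\tau)\to\mathbb R^m)$ on which $\Lambda$ is onto for every piece in $\mathcal P$. The pseudoinverse $\Lambda^\dagger:\mathbb R^{2n}\to Z$, taken for the $L^2$ product, is then continuous and bounded on $\mathcal P$.

Suppose that on every step $[t_k,t_{k+1})$ the pair $(y_{\rm ref},\eta_{\rm ref})$ is a time shift of a piece in $\mathcal P$. Let $\Phi_k,\Lambda_k$ be the corresponding maps from (5). On that step, the controller is

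$$
\boxed{\begin{aligned}
z_k&=-\Lambda_k^\dagger\Phi_k\big(\eta(t_k)-\eta_{\rm ref}(t_k)\big),\\
e_0(t)&=y(t)-y_{\rm ref}(t)-z_k(t-t_k),\\
e_{i+1}(t)&=\dot e_i(t)+(\beta+1)e_i(t),\qquad i=0,\dots,r-2,\\
w(t)&=\frac{e_{r-1}(t)}{\varepsilon\psi(t)},\qquad
u(t)=-\frac{w(t)}{1-\|w(t)\|^2},
\end{aligned}}\tag{11}
$$

with a design parameter $\varepsilon\in(0,1)$. The last two lines form a funnel controller with constant intermediate gains, as in [10]. Since $z_k$ vanishes near both ends of its step, all $e_i$ are continuous.

Define the compact set

$$
\mathcal X=\{(\mathbf y,\theta,p)\mid \|y^{(i)}\|\le\rho+1\text{ for }i<r,\ \theta\in D_1,\ \|p\|\le R+1\}.
$$

Choose $f_{\max}$ and $\Gamma_{\min}>0$ such that $\|f\|\le f_{\max}$ and $\Gamma+\Gamma^\top\ge2\Gamma_{\min}I$ on $\mathbb R_{\ge0}\times\mathcal X$. Put

$$
U=\max\Big\{1,\frac{f_{\max}+\rho+1}{\Gamma_{\min}}\Big\},\qquad
\bar d(t)=\max_{\mathcal X}\|d(t,\cdot)\|.
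$$

Neither $\mathcal X$ nor $U$ depends on $\mathcal P$, $\psi$ or $T$. The controller does not use $f_{\max}$ or $\Gamma_{\min}$.

**Lemma 4.1.** *Given $\mathcal P$ and $\beta\ge0$, there are $\varepsilon,c\in(0,1)$, independent of $f,\Gamma,d$, with the following property. Let $\psi\in\Psi_\beta$ and $y_{\rm ref}\in\mathcal Y_\rho$, and let $\eta_{\rm ref}$ be as above. Suppose that, for all $k\ge1$ and $t\ge0$,*

$$
\begin{gathered}
\|\eta_{\rm ref}(t_k)-\eta_{\rm ref}(t_k^-)\|\le c\psi(t_k),\qquad \bar d(t)\le c\psi(t),\\
\|\mathbf e(0)\|+\|\eta(0)-\eta_{\rm ref}(0)\|\le c\psi(0).
\end{gathered}
$$

*Then (1), (11) has a unique global solution. It stays in $\mathcal X$ and satisfies $\|\mathbf e(t)\|\le\psi(t)/2$ and $\|u(t)\|\le U$ for all $t\geq 0$.*

*Proof.* Put $\sigma=\varepsilon\psi$, $\sigma_k=\sigma(t_k)\le\varepsilon$ and $\xi=\eta-\eta_{\rm ref}$. Note that $\sigma(s)\le e^{\beta|t-s|}\sigma(t)$. We will choose a number $A\ge1$, then $\varepsilon$, and finally $c\le\varepsilon$ so small that the initial condition implies $\|e_i(0)\|\le\sigma(0)/2$ for all $i$. The constants $C_1,\dots,C_6$ below depend only on $L,h,\rho,\mathcal P,\beta$.

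Consider the closed loop on the domain where $\|w\|<1$ and $\|\mathbf e\|+\|\xi\|<\delta$, with $\delta$ from Section 3. There the state lies in $\mathcal X$, and on each step Carathéodory's theorem gives a unique maximal solution. We show by induction that the solution exists on $[0,t_k]$ and that

$$
\|\xi(t_k)\|\le A\sigma_k .\tag{12}
$$

This holds for $k=0$. Assume it for $k$, and consider the maximal continuation within the next step.

*Step 1: error bounds.* Throughout the interval of existence, $\|e_{r-1}\|<\sigma$. If $\|e_{i+1}\|\le\sigma$ on that interval, then

$$
\|e_i(t)\|\le e^{-(\beta+1)t}\sigma(0)+\int_0^te^{-(\beta+1)(t-s)}\sigma(s)\,ds\le\sigma(t).
$$

So all $e_i$ are bounded by $\sigma$, and $\|\mathbf e_0\|\le C_1\sigma$. By (12), $\|z_k\|_{\mathcal C^r}\le C_2A\sigma_k$. Since $\mathbf e=\mathbf e_0+\mathbf z_k(\cdot-t_k)$ and $\bar d\le\sigma$, Gronwall's inequality gives, on the current step,

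$$
\|\mathbf e\|+\|\xi\|\le C_3A\sigma_k .\tag{13}
$$

If $A\varepsilon$ is small enough, the right side is at most $\delta\psi(t)/2$.

*Step 2: input bound.* Differentiating $\sigma w=e_{r-1}$ gives

$$
\sigma\dot w=\Gamma u+f-y_{\rm ref}^{(r)}+\zeta .
$$

Here $\zeta$ collects $-z_k^{(r)}$, $-\dot\sigma w$ and a fixed linear function of $\mathbf e_0$. Thus $\|\zeta\|\le C_4A\varepsilon\le1$ if $A\varepsilon$ is small enough. On the current step and on all earlier ones, we obtain almost everywhere

$$
\tfrac{\sigma}{2}\tfrac{d}{dt}\|w\|^2\le\|w\|\big(f_{\max}+\rho+1-\Gamma_{\min}\|u\|\big).
$$

Now $\|u\|$ is a strictly increasing function of $\|w\|$, and $\|u(0)\|\le2/3$. Hence $\|u\|\le U$, and $\|w\|$ stays away from $1$. Together with (13), this confines the solution to a compact subset of the domain. It therefore extends to $t_{k+1}$.

*Step 3: the next sample.* By Taylor's formula and (13), $\xi$ satisfies (5) with $z=z_k$, up to an additive term of norm at most $C_5(\sigma_k+A^2\sigma_k^2)$. If $A^2\varepsilon\le1$, this is at most $2C_5\sigma_k$. The choice of $z_k$ gives $\Phi_k\xi(t_k)+\Lambda_kz_k=0$. So only the additive term and the jump of $\eta_{\rm ref}$ contribute to $\xi(t_{k+1})$, and

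$$
\|\xi(t_{k+1})\|\le C_6\sigma_{k+1}.
$$

Take $A=\max\{1,C_6\}$. Then take $\varepsilon$ small enough for the three steps and such that $(C_1+A)\varepsilon<\delta$. The last condition ensures that the state is still in the domain after the jump. This completes the induction, and the asserted bounds follow from Steps 1 and 2. ∎

We can now state the main result.

**Theorem 4.2.** *Consider (1) under (A1) and (A2), and let $\beta\ge0$. There are $C,\varepsilon>0$, independent of $f,\Gamma,d$, such that the following holds. Let $T>0$ and $\psi\in\Psi_\beta$ satisfy*

$$
\psi(t)\ge C\Big(\frac1T+\bar d(t)\Big)\qquad\text{for all }t\ge0.\tag{14}
$$

*Let $y_{\rm ref}\in\mathcal Y_\rho$ and $\theta^0\in D$, and generate $\eta_{\rm ref}$ as in Section 3. Then the controller (11) has preview $T$. For every initial state with*

$$
\|\mathbf e(0)\|+\|\eta(0)-\eta_{\rm ref}(0)\|\le\psi(0)/C,\tag{15}
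$$

*the closed loop has a unique global solution, and for all $t\ge0$*

$$
\|\mathbf e(t)\|\le\psi(t)/2,\qquad(\mathbf y(t),\eta(t))\in\mathcal X,\qquad\|u(t)\|\le U .
$$

*Proof.* Take $\tau$ from (A2), let $\mathcal P$ be the set of all pieces, and take $\varepsilon,c$ from Lemma 4.1. Put $C=\max\{8\tau,C_*/c,1/c\}$. Since $\psi\le1$, condition (14) implies $T\ge8\tau$. By Theorem 3.2, the controller has preview $T$ and the hypotheses of Lemma 4.1 hold. ∎

Under (A3) some pieces may fail to be regular. We avoid them by a small change of the reference, using the following theorem of Sontag [19].

> Let $\dot x=F(x,\omega)$ be real analytic and strongly accessible, and let $s>0$. For a dense set of inputs $\omega\in\mathcal C^\infty([0,s]\to\mathbb R^m)$, the linearization along *every* solution on $[0,s]$ with input $\omega$ is controllable.

**Theorem 4.3.** *Consider (1) under (A1) and (A3). Let $0<\rho'<\rho$, $\beta\ge0$ and $\lambda\in(0,1]$. There are $T,C>0$ such that, for every $\psi\in\Psi_\beta$ with $\psi\ge\lambda$, there is a controller with preview $T$, independent of $f,\Gamma,d$, with the following property.*

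*For each $\theta^0\in D$ and $y_{\rm ref}\in\mathcal Y_{\rho'}$, it determines a state $\eta_{\rm ref}(0)$ with position $\theta^0$ from $y_{\rm ref}|_{[0,T]}$. If (15) holds and $\bar d\le\psi/C$, then the closed loop has a unique global solution. This solution stays in $\mathcal X$ and satisfies $\|\mathbf e\|\le\frac34\psi$ and $\|u\|\le U$.*

*Proof.* Let $\tau=1$ and $s\in(0,\frac12)$. Apply Sontag's theorem to the system in (A3), lifted from $\Theta$ to $\mathbb R^n$, and choose such an input $\omega$ with $\|\omega\|_\infty\le\rho$. Fix a smooth function $\chi$ that equals $1$ on $[0,\frac12]$ and vanishes near $1$.

On $[k,k+1]$, let $\zeta$ have zero initial data and satisfy

$$
\zeta^{(r)}(t)=\begin{cases}\omega(t-k)-y_{\rm ref}^{(r)}(t),&t\le k+s,\\0,&t>k+s.\end{cases}
$$

Then $\|\zeta^{(i)}\|\le2\rho s$ for $i<r$. Put $\tilde y(t)=y_{\rm ref}(t)+\chi(t-k)\zeta(t)$. This signal depends causally on $y_{\rm ref}$, and $\tilde y^{(r)}=\omega(\cdot-k)$ on $[k,k+s]$. On the rest of the step, $\tilde y^{(r)}-y_{\rm ref}^{(r)}=O(s)$. Hence we can fix $s$, depending only on $r,\chi,\rho,\rho',\lambda$, such that

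$$
\tilde y\in\mathcal Y_\rho,\qquad\|\tilde{\mathbf y}-\mathbf y_{\rm ref}\|_\infty\le\lambda/4,\qquad\tilde{\mathbf y}(0)=\mathbf y_{\rm ref}(0).
$$

Let $\mathcal P$ consist of the pieces with $y^{(r)}=\omega$ on $[0,s]$. This set is closed, hence compact. Along each of its pieces, the linear system with state $(\mathbf z,\xi)$ and input $z^{(r)}$ is controllable on $[0,s]$. By density, smooth inputs with compact support in $(0,s)$ suffice. Steering from the origin to an arbitrary state $(0,\xi)$, and extending $z$ by zero, shows that the piece is regular.

Take $\varepsilon,c$ from Lemma 4.1 for this $\mathcal P$, and set $C=1/c$ and $T=\max\{8,C_*/(c\lambda)\}$. Apply Theorem 3.2 and Lemma 4.1 to the reference $\tilde y$. The error with respect to $y_{\rm ref}$ then satisfies $\|\mathbf e\|\le\psi/2+\lambda/4\le\frac34\psi$. ∎

**Remark 4.4.** The initial position $\theta^0\in D$ is arbitrary, but (15) restricts the initial momentum. Such a restriction is already unavoidable for $\ddot\theta=\theta+y$, where boundedness forces

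$$
\theta(0)+\dot\theta(0)=-\int_0^\infty e^{-t}y(t)\,dt .
$$

A natural start is covered. Suppose that the reference is constant on $[0,T]$, that $b$ vanishes there, and that $\theta^0\in D$ maximizes $V$ over $D_1$. Then the constant curve has least action, and the generator may take $\eta_{\rm ref}(0)=(\theta^0,0)$.

## 5. A lower bound for the tracking error

We show that both terms in (14) have the optimal order. Let $n=1$, $m=r=2$, $\Theta=\mathbb R$ and

$$
L=e^{y_1}\big(\tfrac12v^2+W(\theta)+y_2\theta\big),\qquad W(\theta)=\tfrac12(\theta^2-1)^2 .
$$

Adding $\frac12\|\dot y\|^2$ to $L$ and letting $u$ act on $y$ gives a system (1) with $\Gamma=I$. With the friction $d=(0,-\nu p)$, where $\nu\ge0$, its internal dynamics are

$$
\dot\theta=e^{-y_1}p,\qquad\dot p=e^{y_1}\big(W'(\theta)+y_2\big)-\nu p .\tag{16}
$$

Assumption (A1) holds with $\rho=3/2$ and $h=(\theta^2-1.69)/0.28$. Indeed, $W'(\theta)\operatorname{sgn}\theta>3/2$ for $|\theta|\ge1.3$, so in that region every critical point of $|\theta(\cdot)|$ is a strict minimum. Assumption (A2) holds with $\tau=1$, because $y_2$ acts as a force on $\theta$.

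Since $\bar d=\nu(R+1)$, Theorem 4.2 achieves a constant radius $O(1/T+\nu)$ for large $T$ and small $\nu$.

**Theorem 5.1.** *Let $T\ge0$ and $0\le\nu\le1/20$. There are two references $y^+,y^-\in\mathcal Y_{3/2}$ that coincide on $[0,T]$ and have the following property. For every initial state $(\theta^0,p^0)$ with $|\theta^0|\le3/2$, there is a sign $\pm$ such that every continuous output $y$ with*

$$
\|y-y^\pm\|_\infty\le\frac1{100}\Big(\frac1{T+40}+\nu\Big)\tag{17}
$$

*makes the maximal solution of (16) unbounded.*

*Proof.* Put $a=1/(T+40)$ and $\varkappa=a+\nu<1/10$. Let $y_1^\pm(t)=at$ on $[0,T+40]$. Continue it with acceleration $-a$ for one time unit, and then keep it constant. Let $y_2^+$ vanish on $[0,T]$, have acceleration $1$ on $[T,T+1]$ and $-1$ on $[T+1,T+2]$, and equal $1$ afterwards. Set $y_2^-=-y_2^+$. Both references lie in $\mathcal Y_{3/2}$.

*Step 1: a barrier.* For $0\le\theta\le3/2$, let

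$$
H(\theta)=\int_0^\theta|s^2-1|\,ds-\theta/6 .
$$

Then $H(\theta)\ge\theta/2$ on $[0,1]$, and $H(\theta)=\frac43+\frac13\theta^3-\frac76\theta>0$ on $[1,\frac32]$. Define

$$
B(\theta)=\begin{cases}\theta^2-1-\varkappa\theta/3,&-\frac32\le\theta\le0,\\[2pt]
-\sqrt{(\theta^2-1)^2+2\varkappa H(\theta)},&0\le\theta\le\frac32 .\end{cases}
$$

This function is continuous, is $\mathcal C^1$ on each half, and satisfies $B\ge-2$ and $|BB'|\le4$.

The expression $W'-BB'-\varkappa B$ equals $\frac23\varkappa+\frac29\varkappa^2\theta$ on the left half and $\varkappa(|B|-H')$ on the right half. On both halves, therefore,

$$
W'-BB'-\varkappa B\ge\varkappa/6 .\tag{18}
$$

Moreover, for $0\le\theta\le3/2$,

$$
B(\theta)^2-B(-\theta)^2=2\varkappa\Big(H(\theta)-\frac{\theta^3-\theta}{3}-\frac{\varkappa\theta^2}{18}\Big).
$$

On $[0,1]$ the bracket is at least $\theta/2-\varkappa\theta^2/18\ge0$. On $[1,\frac32]$ it equals $\frac43-\frac56\theta-\varkappa\theta^2/18>0$. As $B(\theta)<0$ for $\theta\ge0$, we conclude that $B(\theta)+B(-\theta)\le0$ on the whole interval.

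Consequently $p^0\ge B(\theta^0)$ or $-p^0\ge B(-\theta^0)$. Equation (16) is invariant under a change of sign of $(\theta,p,y_2)$. So we may assume the first alternative, and we choose the reference $y^+$.

*Step 2: invariance.* Suppose that (17) holds and that the solution is bounded. Then $|\theta|\le3/2$ for all time. Otherwise, at some time $|\theta|>3/2$ and $\theta p>0$. From then on $\frac{d}{dt}|p|\ge2-\nu|p|$, which forces $|\theta|\to\infty$.

On $[0,T+40]$, put $v=e^{-at}p$ and $g=e^{y_1-at}$. Then

$$
\dot\theta=v/g,\qquad\dot v=-\varkappa v+g\big(W'(\theta)+y_2\big).
$$

With $\epsilon=\varkappa/100$, we have $|g^{\pm1}-1|\le1.01\epsilon$ and $gy_2\ge-1.01\epsilon$. Also $|W'|\le4$. Whenever $v=B(\theta)$, estimate (18) gives

$$
\dot v-B'(\theta)\dot\theta\ge\varkappa/6-1.01\epsilon\,(4+4+1)>0 .
$$

At $\theta=0$ this holds for both one-sided derivatives of $B$. Hence $v\ge B(\theta)$ throughout $[0,T+40]$.

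*Step 3: escape.* If $\theta\le-1.1$, then $v\ge0.21$ and $\dot\theta\ge0.2$. Thus $\theta\ge-1.1$ on $[2,T+40]$, and there $W'(\theta)\ge-0.77$. On $[T+2,T+40]$ we also have $y_2\ge0.999$, so

$$
\dot v\ge0.2-\varkappa v\ge0.1\qquad\text{whenever }v\le1 .
$$

Since $v(T+2)\ge-2$, it follows that $v\ge1$ on $[T+32,T+40]$. On this interval $\theta$ increases by more than $7$, which contradicts $|\theta|\le3/2$. ∎

A controller with preview $T$ cannot distinguish $y^+$ from $y^-$ at time zero. It therefore cannot meet the bound (17) with bounded signals for both references. This remains true if it knows the whole model, uses arbitrarily large inputs, and selects the initial momentum itself. The same obstruction appears at any later time if the two references are preceded by a common history. For $\nu=0$, the narrowest radius that can be guaranteed for this system is thus of exact order $1/T$.

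## 6. Examples

### 6.1. Pendulum on a cart

Let $y$ be the position of the cart and $\theta\in\mathbb R$ the angle from the upright position. In normalized units,

$$
L=\tfrac12v^2+\dot y\,v\cos\theta-\cos\theta,\qquad\ddot\theta=\sin\theta-\ddot y\cos\theta .
$$

Let $\rho>0$ be arbitrary and choose $\arctan\rho<\theta_1<\theta_2<\pi/2$. Then (A1) holds with $h=2(\theta^2-\theta_1^2)/(\theta_2^2-\theta_1^2)$, because $\theta\ddot\theta>0$ for $\theta_1\le|\theta|\le\theta_2$.

To verify (A2), suppose that a piece is not regular. The linearization is

$$
\ddot\vartheta=(\cos\theta+\ddot y\sin\theta)\vartheta-\ddot z\cos\theta .
$$

Its homogeneous part is self-adjoint. So it has a solution $J\not\equiv0$ with $\int_0^\tau J\cos\theta\,\ddot z\,dt=0$ for all test functions $z$. Hence $l=J\cos\theta$ is affine and not identically zero. Expanding $\ddot l=0$ and eliminating $\ddot y$ gives

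$$
2\tfrac{d}{dt}\big(l\,\dot\theta\tan\theta\big)=l\,\big(\sec\theta+\dot\theta^2\big).
$$

On one half $I$ of $[0,\tau]$, the function $l$ does not change sign. Integrating over $I$ and using $|\dot\theta|\le R+\rho$, we find

$$
\tfrac\tau4\max_I|l|\le4(R+\rho)\tan\theta_1\,\max_I|l| .
$$

Thus (A2) holds for every $\tau\geq 1$ with $\tau>16(R+\rho)\tan\theta_1$.

Theorem 4.2 therefore gives an online version of Whitney's problem. From suitable initial states, the cart follows any reference in $\mathcal Y_\rho$ with position and velocity errors $O(1/T)$, and the pendulum never reaches the horizontal.

### 6.2. A pendulum chain of arbitrary length

Consider point masses $m_1,\dots,m_n>0$ at positions $x_1,\dots,x_n$ in a vertical plane with gravity vector $\mathbf g\ne0$. They are linked by massless rods of lengths $l_j=\|x_j-x_{j-1}\|$. The output $y=x_0$ is the position of a pivot of positive mass, driven by a planar force. All joints are passive. The passive coordinates are angles, so (A1) holds for every $\rho$.

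We verify (A3) by a flatness argument, cf. [13]. The passive equations state that

$$
F_j=\sum_{i\ge j}m_i(\ddot x_i-\mathbf g)
$$

is parallel to rod $j$. From any initial state, consider the motion with $\ddot y=0$. It is analytic, and it is global by conservation of energy in the moving frame. No $F_j$ vanishes identically. Otherwise the center of mass of $x_j,\dots,x_n$ would fall freely while remaining at a bounded distance from $y$.

Hence all $F_j$ are nonzero on some interval $[s_0,s_1]$ with $0<s_0<s_1$. There,

$$
x_{j-1}=x_j\pm l_jF_j/\|F_j\|
$$

with fixed signs. These relations recover the whole motion from $x_n$, and they turn every sufficiently $\mathcal C^\infty$-small perturbation of $x_n$ into another motion.

Take any state near the one reached at time $s_1$, and follow it backward with $\ddot y=0$. Blend the two curves $x_n$ by a cutoff function on $[s_0,s_1]$. The result is a motion that leads from the original trajectory to the chosen state. So the reachable set at time $s_1$ has nonempty interior, and Theorem 4.3 applies for every $n$.

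## 7. Conclusion

For Lagrangian internal dynamics satisfying (A1), neither a trackability assumption nor hyperbolicity is needed for tracking with prescribed performance, and a finite part of the future reference suffices. Under (A2), a preview of order $1/\lambda$ yields the radius $\lambda$ with state and input bounds independent of $\lambda$. This order is optimal for the class. Under (A3) we obtain feasibility without a rate.

The approach has limitations. As in [1], the controller needs a model of the internal dynamics and measurements of the internal state, although the latter are used only at the times $t_k$. The initial state is restricted by (15). The generator solves a finite-dimensional but nonconvex minimization problem, whose numerical treatment we have not studied. Friction in the passive joints is handled only as a small disturbance, and Theorem 5.1 shows that this cannot be avoided in general. Non-collocated outputs are covered only if their internal dynamics have the form (3).
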